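\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Universal Rank Consistency in\\ Matrix Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nuclear norm penalized discriminant analysis recovers the rank of the discriminant direction under an irrepresentable condition, which depends on that unknown direction. We ask for which noise covariances the condition holds whatever the direction is. For square images, this happens exactly when the precision operator has a matrix form of diagonal dominance. For a stationary field with spectral density $f$, the dividing line is whether $1/f(\theta,\phi)=\|a(\theta)-b(\phi)\|^2$ for two maps into a Hilbert space. Lattice Mat\'ern fields pass at every correlation range if and only if their smoothness is at most one. Smoother ones of long range cannot be repaired by any linear filtering of rows and columns. The separable autoregressive field fails once its correlation exceeds $\sqrt2-1$. The conclusions carry over to the sample estimator for $p\times q$ images with $p+q=o(n)$.
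\end{abstract}

\section{Introduction}

Images and multichannel recordings are often classified by a linear score whose coefficients form a matrix. In electroencephalography, for instance, the rank of that matrix counts the pairs of scalp patterns and time courses that separate patients from controls, so the rank is itself of interest. \citet{hu} proposed a matrix linear discriminant analysis (LDA) that regresses the class labels on the images with a nuclear norm penalty. Their rank consistency theorem assumes the irrepresentable condition of \citet{bach}. This condition involves the singular vectors of the unknown direction, and so cannot be checked in advance. What an analyst usually does have is a model for the spatial correlation of the noise. It is natural to ask which noise models make the condition true for every direction.

Several authors have studied the rank of nuclear norm estimators. \citet{lee} and \citet{vaiter} extended Bach's theory to wider classes of penalties, keeping a condition that depends on the signal. \citet{klt} bounded the rank of an estimator that reduces to singular value thresholding. \citet{mcrae} showed that penalized least squares has rank at most $1.1r$ for every signal of rank $r$, provided that a restricted isometry constant is below $1/16$. \citet{mcraezhang} and \citet{zhang} found sharp restricted isometry thresholds for the estimation error. Near isometry, however, rules out the strong correlation between neighboring pixels that is typical of images.

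In this paper, we answer the question with a single number computed from the precision operator. When this number is positive, the irrepresentable condition holds for all signals, and the penalty shrinks every singular value. For square images the converse is true as well. For stationary noise, the number has a geometric description in terms of the spectral density. This step rests on a description of contractive semigroups of Schur multipliers due to \citet{arhancet}; see also \citet{knudby}. The criterion separates standard models of spatial statistics in a way that the condition number does not. The field of \citet{whittle} passes however ill conditioned it is, while the covariance in the simulations of \citet{hu} fails for a signal of rank one.

The closest result that we know concerns the Lasso. \citet{duan} showed that the positive cone condition of \citet{efron}, which makes all Lasso paths monotone, is equivalent to strict diagonal dominance of the inverse Gram matrix. Relative to that result and to the work above, our contributions are as follows. First, we find the corresponding property for the nuclear norm, and it requires no closeness to an isometry. Second, we give a two-sided criterion for all stationary fields with a continuous positive spectral density. Third, we locate the exact smoothness threshold in the Mat\'ern family, and show that no fixed reweighting of rows and columns moves it. Finally, we prove the resulting rank statements for matrix LDA when $p+q=o(n)$. For square images, the assumptions of \citet{hu} require $p=o(n^{1/5})$.

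\section{Method}

Throughout, $p,q\ge2$ and $\langle M,N\rangle=\mathrm{tr}(M^\top N)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\sigma_j(M)$ for the $j$th largest singular value and $M\circ N$ for the entrywise product. A $pq\times pq$ matrix is regarded as an operator on $\R^{p\times q}$.

We observe independent Gaussian images $X_1,\dots,X_n\in\R^{p\times q}$ with a common positive definite covariance $\Sigma$. Of these, $n_1$ have mean $\mu_1$ and $n_2$ have mean $\mu_2$, and the labels are treated as fixed. Put $\Omega=\Sigma^{-1}$ and $D=\mu_2-\mu_1$. The discriminant direction is $B_0=\Omega D$, and $\Delta^2=\langle B_0,\Sigma B_0\rangle$ is the squared Mahalanobis distance. With $y_i=-n/n_1$ in the first class and $y_i=n/n_2$ in the second, matrix LDA solves
\begin{equation}\label{est}
(\hat\beta_0,\hat B)\in\argmin_{\beta_0,B}\ \frac1{2n}\sum_{i=1}^n\big(y_i-\beta_0-\langle X_i,B\rangle\big)^2+\omega\|B\|_*.
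\end{equation}
Let $\hat D$ be the difference of the sample means, $\hat\Sigma$ the pooled within-class covariance with divisor $n$, and $\hat\pi=n_1n_2/n^2$. The total sample covariance is $\hat\Sigma+\hat\pi\hat D\langle\hat D,\cdot\rangle$. After eliminating $\beta_0$, the optimality condition is therefore
\begin{equation}\label{kkt}
\hat\Sigma\hat B+\omega\hat Z=\hat c\hat D,\qquad \hat Z\in\partial\|\hat B\|_*,\qquad \hat c=1-\hat\pi\langle\hat D,\hat B\rangle.
\end{equation}
Here $\partial\|B\|_*=\{Z:\|Z\|_2\le1,\ \langle Z,B\rangle=\|B\|_*\}$. The scalar $\hat c$ only rescales $\hat B$ and $\omega$. We thus define the population path $B_\omega$ as the minimizer of $\frac12\langle B-B_0,\Sigma(B-B_0)\rangle+\omega\|B\|_*$. It is characterized by
\begin{equation}\label{pop}
B_0=B_\omega+\omega\,\Omega Z,\qquad Z\in\partial\|B_\omega\|_*.
\end{equation}

Whenever we discuss the irrepresentable condition, $B_0$ has rank $r$ with $1\le r<\min(p,q)$. Let $U$ and $V$ hold its $r$ left and right singular vectors, with orthogonal complements $U_\perp$ and $V_\perp$. Let $P_T$ be the orthogonal projection onto $T=\{M:U_\perp^\top MV_\perp=0\}$. The \emph{certificate} of $B_0$ is the unique matrix $Z_0$ with $P_TZ_0=UV^\top$ and $\Omega Z_0\in T$. With the inverse taken on $T$,
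\begin{equation}\label{cert}
Z_0=\Sigma(P_T\Sigma P_T)^{-1}(UV^\top)=UV^\top-U_\perp\Lambda V_\perp^\top.
\end{equation}
Solving $U_\perp^\top(\Omega Z_0)V_\perp=0$ shows that $\Lambda$ is the matrix in Assumption (A2) of \citet{hu}. The \emph{irrepresentable condition} is $\|\Lambda\|_2<1$.

Our main examples are stationary. Let $f(\theta,\phi)=f(-\theta,-\phi)$ be continuous, positive and $2\pi$-periodic in each argument. We write $\Sigma_f$ for the covariance of a $p\times q$ window of the field on $\mathbb Z^2$ whose covariance at lag $(j,k)$ is
\[
(2\pi)^{-2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}e^{i(j\theta+k\phi)}f(\theta,\phi)\,d\theta\,d\phi.
\]
The periodic version $\Sigma_f^\circ$ averages over the $p\times q$ Fourier grid instead. Both operators are linear in $f$ and have eigenvalues in $[\min f,\max f]$.

\section{Theory}

We begin with the two quantities on which the answer depends.

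\begin{definition}
A triple $(u,v,Z)$ is admissible if $u\in\R^p$ and $v\in\R^q$ are unit vectors, $\|Z\|_2\le1$ and $Zv=u$. The shrinkage index of a self-adjoint operator $A$ on $\R^{p\times q}$ is
\[
\gamma(A)=\min\{u^\top(AZ)v:\ (u,v,Z)\text{ admissible}\}.
\]
\end{definition}

An admissible triple also has $Z^\top u=v$. Hence $Z=uv^\top+W$, where $W$ is any matrix with $Wv=0$, $W^\top u=0$ and $\|W\|_2\le1$. Minimizing over $W$ gives
\begin{equation}\label{dd}
\gamma(A)=\min_{u,v}\big\{u^\top A(uv^\top)v-\|(I-uu^\top)A(uv^\top)(I-vv^\top)\|_*\big\}.
\end{equation}
So $\gamma(A)>0$ is a form of diagonal dominance, with rank one matrices in place of coordinates. The condition $\gamma(A)\ge0$ says that $-A$ is dissipative for the spectral norm, in the sense of \citet{lumer}.

\begin{definition}
Let $g$ be a bounded real function on a product of two sets. A number $c$ is feasible for $g$ if there are maps $a$ and $b$ into a real Hilbert space such that
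\[
g(x,y)=c+\|a(x)-b(y)\|^2\quad\text{for all }x,y.
\]
The supremum of the feasible numbers is $\Gamma(g)$, with $\sup\emptyset=-\infty$.
\end{definition}

A finite supremum is attained (Lemma \ref{compact}), and any number below a feasible one is feasible. Thus $\Gamma(g)\ge0$ means exactly that $g$ is a squared distance. Our first result holds for any covariance. All theorems are proved in Appendix B.

\begin{theorem}\label{general}
Let $\gamma=\gamma(\Omega)$.
\begin{itemize}
\item[(a)] If $\gamma\ge0$, then for all $B_0$, $\omega>0$ and $j$,
\[
\sigma_j(B_\omega)\le\{\sigma_j(B_0)-\gamma\omega\}_+,\qquad \|\Lambda\|_2\le1-\gamma\lambda_{\min}(\Sigma).
\]
\item[(b)] If $\gamma<0$, then $\sigma_1(B_\omega)>\sigma_1(B_0)$ for some $B_0$ and $\omega$.
\item[(c)] Let $p=q$. The irrepresentable condition holds for every $B_0$ if and only if $\gamma>0$. The inequality $\rank(B_\omega)\le\rank(B_0)$ holds for all $B_0$ and $\omega$ if and only if $\gamma\ge0$.
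\end{itemize}
\end{theorem}

For $\Sigma=I$ we have $\gamma=1$, and the first bound in (a) is the soft thresholding formula. The theorem identifies the covariances for which that formula survives as an inequality. If $\Omega$ has eigenvalues $g_{ij}$ in a product of a row basis and a column basis, then $\gamma(\Omega)=\Gamma(g)$ by Proposition \ref{schur}, and the index can be computed by semidefinite programming. This leads to our main result on stationary noise.

\begin{theorem}\label{stationary}
Let $\Gamma=\Gamma(1/f)$.
\begin{itemize}
\item[(a)] Suppose that $\Gamma\ge0$. If $\Sigma=\Sigma_f^\circ$, then $\gamma(\Omega)\ge\Gamma$ for all $p$ and $q$. If $\Sigma=\Sigma_f$, then for every $r$ and $\eta>0$ there is an integer $m$, depending only on $(f,r,\eta)$, such that
\[
\|\Lambda\|_2\le1-\Gamma\min f+\eta
\]
for every $B_0$ of rank $r$ whose first and last $m$ rows and columns vanish.
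\item[(b)] Suppose that $\Gamma<0$. Then there are $\eta>0$ and a fixed finite matrix with the following property. If $B_0$ is that matrix, placed anywhere in any window that can hold it and padded with zeros, then $\|\Lambda\|_2\ge1+\eta$ for $\Sigma=\Sigma_f$.
\end{itemize}
\end{theorem}

The width $m$ of the blank border does not grow with the image. The pattern in (b) can be placed far from the border, so the two parts concern the same class of signals.

We next apply the criterion to the lattice Mat\'ern fields \citep{lindgren}, with spectral density
\[
f_{\alpha,\tau}(\theta,\phi)=(\tau+4-2\cos\theta-2\cos\phi)^{-\alpha},\qquad\tau>0.
\]
The smoothness is $\alpha-1$, the correlation range is of order $\tau^{-1/2}$, and Whittle's field has $\alpha=2$. The finite counterpart has covariance $(\tau I+L)^{-\alpha}$, where $LZ=L_1Z+ZL_2$ and $L_1,L_2$ are positive semidefinite. For example, $L_1$ may be the Laplacian of a graph of electrodes and $L_2$ that of a path of time points.

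\begin{theorem}\label{matern}
\begin{itemize}
\item[(a)] Let $0<\alpha\le2$ and $\tau>0$. Then $\Gamma(1/f_{\alpha,\tau})=\tau^\alpha$. For all $L_1,L_2$ and $t\ge0$, the covariance $\Sigma=(\tau I+L)^{-\alpha}+tI$ has $\gamma(\Omega)=1/\lambda_{\max}(\Sigma)$.
\item[(b)] Let $\alpha>2$. For every sufficiently small $\tau$, we have $\Gamma(1/f_{\alpha,\tau})<0$ and the following holds. Let $L_1,L_2$ be Laplacians of paths or cycles, let $p,q\ge p_0(\alpha,\tau)$, and let $X$ have covariance $(\tau I+L)^{-\alpha}$. Then the precision operator of $PXQ^\top$ has negative shrinkage index for all invertible $P$ and $Q$.
\end{itemize}
\end{theorem}

The index in (a) is the largest that the spectrum of $\Sigma$ allows (Lemma \ref{calculus}). The cases $\alpha=1$ and $\alpha=2$ contain the Kronecker sum model of \citet{kalaitzis} and the Sylvester model of \citet{wang}. In (b), replacing $X$ by $PXQ^\top$ preserves the rank of the discriminant direction, and amounts to using the penalty $\|P^{-\top}BQ^{-1}\|_*$. Such a filter turns any Kronecker product covariance into the identity. For smooth Mat\'ern noise on large square images, in contrast, every filter leaves some signal that violates the irrepresentable condition. Weights estimated from the signal, as in \citet{bach}, are not covered by this statement.

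We now turn to the sample estimator. Put $\epsilon_n=\{(p+q+\log n)/n\}^{1/2}$ and consider two assumptions.
\begin{itemize}
\item[(C1)] The eigenvalues of $\Sigma$ lie in $[\lambda_l,\lambda_u]$, $\min(n_1,n_2)\ge\pi_0n$ and $\epsilon_n\le1$, where $\lambda_l,\lambda_u,\pi_0$ are positive constants.
\item[(C2)] As $n\to\infty$, the rank $r$ is fixed, the nonzero singular values of $B_0$ stay bounded away from zero and infinity, $\omega\to0$ and $\epsilon_n/\omega\to0$.
\end{itemize}
The ratio $\lambda_u/\lambda_l$ in (C1) may be any constant. A tuning sequence satisfying (C2) exists whenever $p+q=o(n)$.

\begin{theorem}\label{finite}
Assume (C1) and $\gamma=\gamma(\Omega)>0$. There is a constant $C=C(\lambda_l,\lambda_u,\pi_0)$ such that the following holds with probability at least $1-5/n$. For all $\omega\ge C\gamma^{-1}(1+\|B_0\|_*)\epsilon_n$, every solution of \eqref{est} satisfies $(1+2\Delta^2)^{-1}\le\hat c\le1$,
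\[
\|\hat B-\hat cB_0\|_2\le3\omega/\lambda_l,\qquad\text{and}\qquad
\sigma_j(\hat B)\le\{\hat c\,\sigma_j(B_0)-\gamma\omega/2\}_+\quad\text{for all }j.
\]
In particular $\rank(\hat B)\le r=\rank(B_0)$, with equality if $\sigma_r(B_0)>3(1+2\Delta^2)\omega/\lambda_l$.
\end{theorem}

This theorem does not need $B_0$ to have low rank. For shapes such as a triangle, it bounds the fitted rank by the number of singular values of $B_0$ above $\gamma\omega/2$. The last theorem converts the bounds on $\Lambda$ into statements about $\hat B$ in both directions. Its proof follows the certificate method of \citet{bach} and \citet{vaiter}, with estimates that are free of the dimension.

\begin{theorem}\label{dichotomy}
Assume (C1) and (C2). If $\limsup\|\Lambda\|_2<1$, then $P\{\rank(\hat B)=r\}\to1$. If $\liminf\|\Lambda\|_2>1$, then $P\{\rank(\hat B)>r\}\to1$.
\end{theorem}

\begin{remark}
Under (C1) and (C2), Theorems \ref{stationary} and \ref{dichotomy} give a dichotomy for stationary noise. If $\Gamma(1/f)>0$, matrix LDA is rank consistent for every signal that leaves a sufficiently wide fixed border blank. If $\Gamma(1/f)<0$, there is one pattern whose rank it overestimates with probability tending to one.
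\end{remark}

\section{Numerical results}

The numbers in this section are evaluations of closed formulas. No simulation is involved.

\subsection{Standard random fields}

Table \ref{tab} applies the criterion to common models. Feasible constants add when functions are added, by taking direct sums. The first row then follows from
\[
1\mp\cos(j\theta+k\phi)=\tfrac12|e^{ij\theta}\mp e^{-ik\phi}|^2.
\]
The second row is a first order autoregression in time, with a spatial convolution as its transition and white innovations. It follows from
\[
|e^{i\theta}-\psi|^2=|\rho^{1/2}e^{i\theta}-\rho^{-1/2}\psi|^2+(1-\rho)(1-|\psi|^2/\rho).
\]
The last term is at least $(1-\rho)^2$, and its excess depends on $\phi$ alone, so it can be put in an extra coordinate of $b$. The third row is Theorem \ref{matern}(a). For the next two rows, $\Gamma\ge0$ would imply
\[
(\tau+8)^{\alpha/2}\le2(\tau+4)^{\alpha/2}+\tau^{\alpha/2},
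\]
by the triangle inequality at $\theta,\phi\in\{0,\pi\}$. This is false for the stated $\tau$, so the failure already occurs at a range of a few pixels. The last row follows from Proposition \ref{corners}, because the four corner values of $f^{-1/2}$ are proportional to $(1\pm\rho)(1\pm\rho)$.

\begin{table}[ht]
\centering\small
\caption{The criterion for some stationary fields. Here $0<\rho<1$.}\label{tab}
\begin{tabular}{ll}\hline
Model & $\Gamma(1/f)$\\ \hline
$1/f=c_0-\sum c_{jk}\cos(j\theta+k\phi)$ & at least $c_0-\sum|c_{jk}|$\\
$1/f=|e^{i\theta}-\psi(\phi)|^2$, with $|\psi|\le\rho$ & at least $(1-\rho)^2$\\
Mat\'ern, $\alpha\le2$ & $\tau^\alpha$\\
Mat\'ern, $\alpha=3$ & negative for $\tau\le1.8$\\
Mat\'ern, $\alpha=4$ & negative for $\tau<4$\\
Covariance $\rho^{|j|+|k|}$ & positive for $\rho<\sqrt2-1$, negative for $\rho>\sqrt2-1$\\ \hline
\end{tabular}
\end{table}

\subsection{The simulation design of Hu et al.}

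\citet{hu} take $p=q=64$ and $\Sigma Z=RZR$, where $R_{jk}=0.5^{|j-k|}$. The Rayleigh quotient of $R$ exceeds $47/16$ at the constant vector and is below $49/144$ at the alternating vector. Hence $R$ has condition number $\kappa>423/49$.

For Kronecker products, $\Lambda$ has a closed form \citep{bach}. Let $B_0=ww^\top$ with $\|w\|=1$, and write $Rw=(w^\top Rw)(w+h)$, so that $h\perp w$. The certificate is $ww^\top-hh^\top$. Indeed, this matrix is the symmetric part of $(w+h)(w-h)^\top$, so $\Omega$ maps it into $T$. Now take $w$ proportional to $e_{\max}+\kappa^{1/2}e_{\min}$, where $e_{\max}$ and $e_{\min}$ are the extreme unit eigenvectors of $R$. Then
\[
\|\Lambda\|_2=\|h\|^2=(\kappa-1)^2/(4\kappa)>1.68.
\]
By Theorem \ref{dichotomy}, the fitted rank for this rank one signal is at least two with probability tending to one. We make no such claim for the three shapes used in their study.

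\section{Discussion}

Whether matrix LDA finds the rank of every signal depends on how the row and column frequencies of the noise interact. The strength of the correlation alone does not decide it. Separable covariances are the usual default for matrix data, yet in this respect they are less favorable than nearest neighbor conditional autoregressions and Whittle's field. Theorems \ref{general}--\ref{matern} involve only $\Sigma$, so they also apply to nuclear norm regression of a continuous response on images.

Some cases remain open. For an arbitrary covariance, we have shown that $\gamma>0$ is necessary for the irrepresentable condition only when $p=q$, although Theorem \ref{stationary} covers all shapes. We do not decide rank consistency when $\Gamma(1/f)=0$, or for signals that touch the border of a window cut from a larger field. Our Mat\'ern results concern the lattice model. Sampling the continuous model adds aliasing to $f$, and we have not evaluated the criterion in that case.

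\appendix
\section{Primary lemmas and propositions}

The first two lemmas collect consequences of the definition of $\gamma$.

\begin{lemma}\label{shrink}
If $Z\in\partial\|B\|_*$, $\omega>0$ and $j\le\rank(B)$, then
\[
\sigma_j(B+\omega\Omega Z)\ge\sigma_j(B)+\omega\gamma(\Omega).
\]
\end{lemma}
\begin{proof}
Let $(u_i,v_i)$, $i\le j$, be leading singular pairs of $B$. Then $Zv_i=u_i$. For a unit vector $v=\sum_{i\le j}x_iv_i$, put $u=\sum_{i\le j}x_iu_i$. The triple $(u,v,Z)$ is admissible, so
\[
\|(B+\omega\Omega Z)v\|\ge u^\top Bv+\omega u^\top(\Omega Z)v\ge\sigma_j(B)+\omega\gamma(\Omega).
\]
The Courant--Fischer formula gives the claim.
\end{proof}

\begin{lemma}\label{calculus}
Let $A$ be positive definite and $\gamma=\gamma(A)$. Then $\gamma\le\lambda_{\min}(A)$. If $\gamma\ge0$, then for $t>0$ and $0<\beta<1$,
\[
\gamma\{(A^{-1}+tI)^{-1}\}\ge\gamma/(1+t\gamma),\qquad\gamma(A^\beta)\ge\gamma^\beta.
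\]
\end{lemma}
\begin{proof}
For the first claim, take for $Z$ an eigenvector of $A$ for $\lambda_{\min}(A)$ with $\|Z\|_2=1$, and for $(u,v)$ its top singular pair. Next, testing with the top singular pair of any $Y$ gives $\|(I+tA)Y\|_2\ge(1+t\gamma)\|Y\|_2$. Since $(A^{-1}+tI)^{-1}=t^{-1}\{I-(I+tA)^{-1}\}$, every admissible triple satisfies
\[
u^\top\{(A^{-1}+tI)^{-1}Z\}v\ge t^{-1}\{1-(1+t\gamma)^{-1}\}=\gamma/(1+t\gamma).
\]
The last claim follows by integrating this inequality and using
\[
s^\beta=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{s}{1+ts}\,t^{-\beta}\,dt,\qquad s\ge0.\qedhere
\]
\end{proof}

The next proposition is a finite dimensional form of the result in Section 4 of \citet{arhancet}, which is stated there for semigroups. We need it for real matrices and give a direct proof. The weights $w_{ij}$ below are the positive semidefinite stresses of rigidity theory \citep{connelly}.

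\begin{proposition}\label{schur}
Suppose that $A(e_i\tilde e_j^*)=g_{ij}e_i\tilde e_j^*$, where $(e_i)$ and $(\tilde e_j)$ are orthonormal bases of $\mathbb C^p$ and $\mathbb C^q$. Then $\gamma(A)\ge\Gamma(g)$. If the bases are real, then $\gamma(A)$ is feasible for $g$, and so $\gamma(A)=\Gamma(g)$.
\end{proposition}
\begin{proof}
Express an admissible triple in these bases and put $w_{ij}=\mathrm{Re}(\bar u_iZ_{ij}v_j)$. The quantity minimized in the definition of $\gamma(A)$ is $\sum w_{ij}g_{ij}$. The row sums of $w$ are $|u_i|^2$ and its column sums are $|v_j|^2$. Since $\|Z\|_2\le1$, all real vectors $x,y$ satisfy
\begin{equation}\label{cs}
|x^\top wy|\le\Big(\sum_i|u_i|^2x_i^2\Big)^{1/2}\Big(\sum_j|v_j|^2y_j^2\Big)^{1/2},
\end{equation}
and therefore
\begin{equation}\label{stress}
\sum_{i,j}w_{ij}(x_i-y_j)^2\ge0.
\end{equation}
If $g_{ij}=c+\|a_i-b_j\|^2$, summing \eqref{stress} over coordinates gives $\sum w_{ij}g_{ij}\ge c$. This proves the first claim.

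Now let the bases be real. Subtracting a constant from $g$, we may assume $\gamma(A)=0$. The matrices $(\|a_i-b_j\|^2)$ form a convex cone, by direct sums. The cone is closed: we may take all points in $\R^{p+q}$ with $a_1=0$, and then bounded distances give bounded points. If $g$ is outside the cone, separation gives a matrix $w$ that satisfies \eqref{stress} and has $\sum w_{ij}g_{ij}<0$.

By \eqref{stress}, the row and column sums of $w$ are nonnegative. Call them $u_i^2$ and $v_j^2$. Applying \eqref{stress} to $(tx,y)$ for all real $t$ yields \eqref{cs}. As $w\ne0$, its total sum is then positive, and we normalize it to one. By \eqref{cs}, $w_{ij}=u_iZ_{ij}v_j$ with $\|Z\|_2\le1$, where $Z_{ij}=0$ if $u_iv_j=0$. Since $u^\top Zv=1$, the triple is admissible. It has $u^\top(g\circ Z)v<0$, contradicting $\gamma(A)=0$.
\end{proof}

\begin{lemma}\label{compact}
For bounded $g$, $\Gamma(g)$ is the infimum of $\Gamma$ over the restrictions of $g$ to products of finite sets. If it is finite, it is feasible.
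\end{lemma}
\begin{proof}
Restriction cannot decrease $\Gamma$. Conversely, suppose that the infimum $c$ is finite. It is feasible for each finite restriction, by Proposition \ref{schur} and by appending a constant coordinate to $a$. Fix $x_0$, and translate each representation so that $a(x_0)=0$. All vectors then have norm at most $2(\sup g-c)^{1/2}$. Extend their Gram kernels by zero. By Tychonoff's theorem, these kernels have a pointwise cluster point as the finite sets increase. It is positive semidefinite, and hence is the Gram kernel of maps $a,b$ with $g=c+\|a-b\|^2$.
\end{proof}

\begin{proposition}\label{corners}
Let $g$ be positive on a rectangle and affine in each variable. Let $d_1\ge d_2\ge d_3\ge d_4$ be the values of $g^{1/2}$ at the corners. Then $\Gamma(g)>0$ if $d_1<d_2+d_3+d_4$, and $\Gamma(g)<0$ if $d_1>d_2+d_3+d_4$.
\end{proposition}
\begin{proof}
The second claim is the triangle inequality. In the first case, for small $c>0$ the numbers $(d_i^2-c)^{1/2}$ are, in any order, the sides of a closed quadrilateral $a_0b_0a_1b_1$. Thus $c$ is feasible at the corners. Take the rectangle to be $[0,1]^2$ and put
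\begin{align*}
a(x)&=\big((1-x)a_0+xa_1,\ \{x(1-x)\}^{1/2}\|a_0-a_1\|,\ 0\big),\\
b(y)&=\big((1-y)b_0+yb_1,\ 0,\ \{y(1-y)\}^{1/2}\|b_0-b_1\|\big).
\end{align*}
Then $c+\|a(x)-b(y)\|^2$ is affine in each variable and agrees with $g$ at the corners, so it equals $g$.
\end{proof}

To deal with filters we need an obstruction that is unchanged when rows and columns are rescaled. It is the inequality form of Fuhrmann's classical theorem on cyclic hexagons.

\begin{lemma}\label{hexagon}
If $d_{ij}=\|a_i-b_j\|$ for $1\le i,j\le3$, then
\begin{equation}\label{hex}
d_{11}d_{22}d_{33}\le\sum_{\pi\ne\mathrm{id}}d_{1\pi(1)}d_{2\pi(2)}d_{3\pi(3)},
\end{equation}
where the sum is over the other five permutations.
\end{lemma}
\begin{proof}
For $\{i,j,k\}=\{1,2,3\}$, put $x_j=\|a_i-a_k\|$. Ptolemy's inequality gives $d_{jj}x_j\le d_{ij}x_i+d_{kj}x_k$. Thus $Mx\le0$ entrywise, where $M_{jj}=d_{jj}$ and $M_{ji}=-d_{ij}$. The claim is that $\det M\le0$. Suppose that $\det M>0$. Then the left side of \eqref{hex} exceeds each term on the right, so the principal $2\times2$ minors of $M$ are positive. The other cofactors are sums of products of the $d_{ij}$. Hence $M^{-1}\ge0$ entrywise, which forces $x=0$. But then $a_1=a_2=a_3$, all six products are equal, and $\det M\le0$.
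\end{proof}

The last lemma contains all the probability that we use. Put
\[
H=\hat B-\hat cB_0,\qquad\xi=\hat D-\hat\Sigma B_0,\qquad E=\hat c\,\xi-(\hat\Sigma-\Sigma)H.
\]
Then \eqref{kkt} can be written in either of the forms
\begin{equation}\label{error}
\hat\Sigma H+\omega\hat Z=\hat c\,\xi,\qquad\Sigma H+\omega\hat Z=E.
\end{equation}

\begin{lemma}\label{event}
Assume (C1), and let $\delta_n=C_1(1+\|B_0\|_*)\epsilon_n$ for a sufficiently large $C_1(\lambda_l,\lambda_u,\pi_0)$. With probability at least $1-5/n$, every solution of \eqref{est} with $\omega\ge2\delta_n$ satisfies
\[
(1+2\Delta^2)^{-1}\le\hat c\le1,\qquad\|E\|_2\le\delta_n,\qquad\|\Omega E\|_2\le\delta_n.
\]
\end{lemma}
\begin{proof}
We have $\hat D-D\sim N\{0,\Sigma/(n\hat\pi)\}$, and $n\hat\Sigma$ is Wishart with $n-2$ degrees of freedom. Let $A$ be $I$ or $\Omega$. For fixed unit vectors, $u^\top\{A(\hat D-D)\}v$ is Gaussian with variance $O(1/n)$. Also $\langle uv^\top,A(\hat\Sigma-\Sigma)(u'v'^\top)\rangle$ is, up to a bias $O(1/n)$, a sum of $n-2$ independent centered subexponential variables divided by $n$. Apply the Gaussian and Bernstein tail bounds on $1/8$-nets of the spheres \citep[Chapters 2 and 4]{vershynin}. The product of the nets has at most $17^{2(p+q)}$ points, and passing to the spheres loses at most a factor of two by multilinearity. So each of the four bounds
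\begin{equation}\label{conc}
\|A(\hat D-D)\|_2\le C_2\epsilon_n,\qquad\sup_{\|M\|_*\le1}\|A(\hat\Sigma-\Sigma)M\|_2\le C_2\epsilon_n
\end{equation}
fails with probability at most $1/n$. By the chi-squared tail bound, the same is true of $\langle B_0,\hat\Sigma B_0\rangle\le5\Delta^2$. We work on these five events and take $C_1=5C_2$. Since $\xi=(\hat D-D)-(\hat\Sigma-\Sigma)B_0$, we have $\|\xi\|_2\le\omega/2$.

Let $s=\langle\hat D,\hat B\rangle=(1-\hat c)/\hat\pi$. By \eqref{kkt}, $\hat cs=\langle\hat B,\hat\Sigma\hat B\rangle+\omega\|\hat B\|_*$. Either $\hat B=0$ and $\hat c=1$, or $\hat c(1-\hat c)>0$. In both cases $0<\hat c\le1$. Moreover,
\[
\hat cs=\hat c\langle\xi,\hat B\rangle+\hat c\langle B_0,\hat\Sigma\hat B\rangle
\le\tfrac12\omega\|\hat B\|_*+\tfrac12\langle\hat B,\hat\Sigma\hat B\rangle+\tfrac52\hat c^2\Delta^2
=\tfrac12\hat cs+\tfrac52\hat c^2\Delta^2.
\]
Thus $1-\hat c\le5\hat\pi\hat c\Delta^2\le2\hat c\Delta^2$, which is the lower bound on $\hat c$.

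Pairing the first equation in \eqref{error} with $H$ gives $\langle\hat Z,H\rangle\le\|H\|_*/2$. On the other hand,
\begin{equation}\label{sub}
\langle\hat Z,H\rangle\ge\|\hat B\|_*-\hat c\|B_0\|_*\ge\|H\|_*-2\|B_0\|_*.
\end{equation}
Hence $\|H\|_*\le4\|B_0\|_*$, and \eqref{conc} gives $\|AE\|_2\le C_2(1+5\|B_0\|_*)\epsilon_n\le\delta_n$.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{general}]
(a) The singular value bound follows from \eqref{pop} and Lemma \ref{shrink}. Put $\ell=\|\Lambda\|_2$, and suppose first that $\ell>1$. Let $Y=\sum_{i\le k}u_iv_i^\top$, summed over all pairs with singular value $\ell$ in a singular value decomposition of $Z_0$. Then $Y\in T^\perp$, so $\langle Y,\Omega Z_0\rangle=0$. For small $\delta>0$, the matrix $Z=(Z_0-\delta Y)/(\ell-\delta)$ makes each $(u_i,v_i,Z)$ admissible. Therefore
\[
k\gamma\le\langle Y,\Omega Z\rangle=-\delta\langle Y,\Omega Y\rangle/(\ell-\delta)<0,
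\]
a contradiction. So $\ell\le1$. Choose unit vectors $u$ and $v$ in the ranges of $U_\perp$ and $V_\perp$ with $Z_0v=\ell u$ and $Z_0^\top u=\ell v$. The triple $(u,v,Z_0+(1-\ell)uv^\top)$ is admissible, and it gives
\[
\gamma\le(1-\ell)\langle uv^\top,\Omega(uv^\top)\rangle\le(1-\ell)/\lambda_{\min}(\Sigma).
\]

(b) By transposition we may assume $p\ge q$. The minimum over $W$ that leads to \eqref{dd} is attained at a matrix with $q-1$ singular values equal to one. Hence there is an admissible triple with $u^\top(\Omega Z)v=\gamma$ and $Z^\top Z=I$. Let $B=Z+uv^\top$ and $B_0=B+\omega\Omega Z$. Then $Z\in\partial\|B\|_*$, so $B_\omega=B$. The top singular value of $B$ is simple and equals two. Thus $\sigma_1(B_0)=2+\gamma\omega+O(\omega^2)<2$ for small $\omega$.

(c) Both sufficiency statements follow from (a). For necessity, take a minimizing triple as in (b), so that $Z$ is now orthogonal. Put $s=\langle uv^\top,\Omega(uv^\top)\rangle>0$. The signal $W=Z-uv^\top$ has rank $p-1$, its nonzero singular values equal one, and $T^\perp$ is spanned by $uv^\top$. Its certificate is
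\begin{equation}\label{bad}
Z-(\gamma/s)uv^\top=W+(1-\gamma/s)uv^\top.
\end{equation}
So $\|\Lambda\|_2\ge1$ if $\gamma\le0$, with strict inequality if $\gamma<0$.

Finally let $\gamma<0$. The vector $w=-Z^\top(\Omega Z)v$ has $v^\top w=-\gamma>0$. Hence $M=I-vv^\top+ww^\top/(v^\top w)$ is positive definite, and $Mv=w$. Take $\omega=1$ and $B_0=ZM+\Omega Z$. By \eqref{pop}, $B_\omega=ZM$ has rank $p$, whereas $B_0v=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stationary}]
Write $\lambda_-=\min f$ and $\lambda_+=\max f$. Let $h$ be a real trigonometric polynomial with $h(\theta,\phi)=h(-\theta,-\phi)$, of degree at most $\ell$ in each variable. Then $\Sigma_h$ and $\Sigma_h^\circ$ are the truncated and the cyclic convolution with the same stencil of radius $\ell$. Such polynomials approximate $f$ uniformly. The operators $\Sigma_f-\Sigma_h$ and $\Sigma_f^\circ-\Sigma_h^\circ$ have norm at most $\sup|f-h|$, where operator norms in this proof refer to $\|\cdot\|_F$.

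(a) The operator $\Sigma_f^\circ$ is diagonal in the product of two Fourier bases, with eigenvalues $f(\theta,\phi)$. Proposition \ref{schur} gives $\gamma(\Omega)\ge\Gamma$. By Theorem \ref{general}(a), $\|\Lambda\|_2\le1-\Gamma\lambda_-$ in the periodic model.

We now compare the certificates of the two models. Given $\delta>0$, choose a polynomial $\chi$, of degree $k$ say, with $|\chi(x)-1/x|\le\delta$ on $[\lambda_-,\lambda_+]$. Then choose $h$ so close to $f$ that replacing $\Sigma_f$ by $\Sigma_h$ changes $\Sigma_f\chi(P_T\Sigma_fP_T)$ by at most $\delta$ in norm, and likewise in the periodic model. These choices depend only on $f$ and $\delta$. By \eqref{cert}, the two certificates are within $(\lambda_++1)\delta\sqrt r$ in Frobenius norm of
\begin{equation}\label{two}
\Sigma_h\chi(P_T\Sigma_hP_T)(UV^\top)\qquad\text{and}\qquad\Sigma_h^\circ\chi(P_T\Sigma_h^\circ P_T)(UV^\top),
\end{equation}
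respectively.

Let $\mathcal I_s$ be the space of images whose first and last $s$ rows and columns vanish, and take $m=(k+1)\ell$. If $B_0\in\mathcal I_m$, the first and last $m$ rows of $U$ and $V$ vanish. Hence $UV^\top\in\mathcal I_m$, and the formula
\begin{equation}\label{proj}
P_TM=UU^\top M+MVV^\top-UU^\top MVV^\top
\end{equation}
shows that $P_T$ preserves $\mathcal I_s$ for $s\le m$. For $s\ge\ell$, the operators $\Sigma_h$ and $\Sigma_h^\circ$ agree on $\mathcal I_s$ and map it into $\mathcal I_{s-\ell}$. So the two matrices in \eqref{two} are equal. It remains to take $2(\lambda_++1)\delta\sqrt r\le\eta$.

(b) By Lemma \ref{compact}, there are frequencies $\theta_1,\dots,\theta_k$ and $\phi_1,\dots,\phi_k$, with $k\ge2$, such that $g_{ij}=1/f(\theta_i,\phi_j)$ has $\Gamma(g)<0$. By Proposition \ref{schur}, $\Gamma(g)$ is the shrinkage index of $M\mapsto g\circ M$, and so it is continuous in $g$. After a small perturbation, we may therefore assume that the frequencies are rational multiples of $2\pi$, that the $2k$ numbers $\pm\theta_i$ are distinct modulo $2\pi$, and that the same holds for the $\pm\phi_j$.

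Apply \eqref{bad} to the precision operator $M\mapsto g\circ M$. We get a $k\times k$ signal $W$, with nonzero singular values equal to one, whose certificate $Z_1$ has $\|Z_1\|_2=1+2\eta$ for some $\eta>0$. Write $T_1$ for the space $T$ that belongs to $W$, so that $g\circ Z_1\in T_1$.

Let $N$ be such that all the frequencies lie in $2\pi\mathbb Z/N$. Let $F_c$ and $F_s$ be the $N\times k$ matrices with entries $(2/N)^{1/2}\cos(t\theta_i)$ and $(2/N)^{1/2}\sin(t\theta_i)$, $1\le t\le N$. Define $G_c$ and $G_s$ in the same way from the $\phi_j$. Put
\[
\iota(M)=\begin{pmatrix}F_c&F_s\end{pmatrix}\begin{pmatrix}M&0\\0&M\end{pmatrix}\begin{pmatrix}G_c&-G_s\end{pmatrix}^\top,
\]
placed anywhere in the window and padded with zeros. The outer factors have orthonormal columns. Hence $\iota$ preserves the spectral norm, and for $B_0=\iota(W)$ we have $UV^\top=B_0$ and $P_T\iota(M)=\iota(P_{T_1}M)$. In particular, $K=\iota(g\circ Z_1)$ lies in $T$ and $P_T\iota(Z_1)=UV^\top$.

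On the $N\times N$ patch, $\iota(M)_{st}=(2/N)\sum_{i,j}M_{ij}\cos(s\theta_i+t\phi_j)$. The operator $\Sigma_h$ multiplies each of these truncated waves by $h(\theta_i,\phi_j)$, except at $O(N)$ pixels near the edge of the patch, where the error is $O(1/N)$. Letting $N\to\infty$ and then $h\to f$, we see that $Y=\Sigma_fK-\iota(Z_1)$ satisfies $\|Y\|_F\to0$, uniformly in the window and in the position of the patch. Since $P_T\Sigma_fK=UV^\top+P_TY$, formula \eqref{cert} gives
\[
Z_0=\iota(Z_1)+Y-\Sigma_f(P_T\Sigma_fP_T)^{-1}P_TY.
\]
Fix $N$ so large that $(1+\lambda_+/\lambda_-)\|Y\|_F\le\eta$. Then $\max(1,\|\Lambda\|_2)=\|Z_0\|_2\ge1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{matern}]
(a) Let $x_i$ and $y_j$ be the eigenvalues of $L_1$ and $L_2$. Absorbing their minima into $\tau$, we may assume that both minima are zero. The operator $(\tau I+L)^2$ has a real product eigenbasis, with eigenvalues
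\[
(\tau+x_i+y_j)^2=\tau^2+\big\|\big(x_i,\sqrt{2\tau x_i},0\big)-\big(-y_j,0,\sqrt{2\tau y_j}\big)\big\|^2.
\]
Its index is at least $\tau^2$ by Proposition \ref{schur}. Lemma \ref{calculus} gives first $\gamma\{(\tau I+L)^\alpha\}\ge\tau^\alpha$, and then $\gamma(\Omega)\ge(\tau^{-\alpha}+t)^{-1}=1/\lambda_{\max}(\Sigma)$. The same lemma gives the reverse inequality.

Taking $L_1$ and $L_2$ diagonal shows that each finite restriction of $1/f_{\alpha,\tau}$ has $\Gamma$ equal to its smallest entry. By Lemma \ref{compact}, $\Gamma(1/f_{\alpha,\tau})=\tau^\alpha$.

(b) Put $\beta=\alpha/2>1$ and $\tau=2\delta^2$. Let $x=(\delta^2,\delta,1)$, $y=(1,\delta,\delta^2)$ and $d_{ij}=(x_i+y_j)^\beta$. As $\delta\to0$,
\[
d_{11}d_{22}d_{33}\sim2^\beta\delta^\beta,\qquad d_{12}d_{21}d_{33}\sim\delta^\beta,\qquad d_{11}d_{23}d_{32}\sim\delta^\beta,
\]
and the other three products are $O(\delta^{2\beta})$. Since $2^\beta>2$, the matrix $d$ violates \eqref{hex} for all small $\delta$. Fix such a $\delta<1$. The function $\tau/2+2-2\cos\theta$ takes all values in $[\delta^2,\delta^2+4]$, so $d$ is a restriction of $f_{\alpha,\tau}^{-1/2}$. Lemma \ref{hexagon} gives $\Gamma(1/f_{\alpha,\tau})<0$.

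For the second claim, let $\mathcal E_i$ be the span of the eigenvectors of $L_1+\tau I/2$ with eigenvalue within $\eta$ of $x_i$. Define $\mathcal F_j$ from $L_2+\tau I/2$ and $y_j$ in the same way. Take $\eta$ so small that the three intervals are disjoint, and that \eqref{hex} fails for every $\tilde d$ with $|\tilde d_{ij}^{1/\beta}-x_i-y_j|\le2\eta$. The Laplacian eigenvalues of paths and cycles become dense in $[0,4]$. So for large $p$ and $q$, all six spaces have dimension at least three.

Given $P$ and $Q$, we can therefore choose, one after another, orthonormal vectors $u_i\in P\mathcal E_i$ and orthonormal vectors $v_j\in Q\mathcal F_j$. The precision operator $\Omega'$ of $PXQ^\top$ satisfies
\[
\langle Y,\Omega'Y\rangle=\langle P^{-1}YQ^{-\top},\Omega(P^{-1}YQ^{-\top})\rangle.
\]
The nine spaces $\mathcal E_i\otimes\mathcal F_j$ are mutually orthogonal and invariant under $\Omega$. Hence, for $Y=\sum M_{ij}u_iv_j^\top$,
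\[
\langle Y,\Omega'Y\rangle=\sum_{i,j}(s_it_j\tilde d_{ij})^2M_{ij}^2,\qquad s_i=\|P^{-1}u_i\|,\quad t_j=\|Q^{-1}v_j\|.
\]
Here $\tilde d_{ij}^2$ is a Rayleigh quotient of $\Omega$ on $\mathcal E_i\otimes\mathcal F_j$, so $\tilde d$ violates \eqref{hex}.

Through the $u_i$ and $v_j$, every admissible $3\times3$ triple gives an admissible $p\times q$ triple. If $\gamma(\Omega')\ge0$, Proposition \ref{schur} would therefore give points with $\|a_i-b_j\|=s_it_j\tilde d_{ij}$. The positive factor $s_1s_2s_3t_1t_2t_3$ cancels from \eqref{hex}, so this contradicts Lemma \ref{hexagon}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Since $\gamma\le1/\lambda_l$, a large enough $C$ ensures both $\omega\ge2\delta_n$ and $\gamma\omega\ge2\delta_n$. On the event of Lemma \ref{event}, the bounds on $\hat c$ hold, and \eqref{error} gives
\[
\hat B+\omega\Omega\hat Z=\hat cB_0+\Omega E,\qquad\|\Omega E\|_2\le\gamma\omega/2.
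\]
For $j\le\rank(\hat B)$, Lemma \ref{shrink} and Weyl's inequality yield $\sigma_j(\hat B)+\gamma\omega\le\hat c\sigma_j(B_0)+\gamma\omega/2$. This is the singular value bound.

For unit vectors $u,v$, put $M=\Omega(uv^\top)$. By \eqref{dd} and $\gamma>0$, the block $(I-uu^\top)M(I-vv^\top)$ has nuclear norm at most $u^\top Mv\le1/\lambda_l$. The rest of $M$ has rank at most two and Frobenius norm at most $1/\lambda_l$. Thus
\[
u^\top(\Omega\hat Z)v=\langle M,\hat Z\rangle\le\|M\|_*\le(1+\sqrt2)/\lambda_l,
\]
and $\|\hat B-\hat cB_0\|_2\le(3/2+\sqrt2)\omega/\lambda_l\le3\omega/\lambda_l$. The lower bound on the rank follows from Weyl's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
We work on the event of Lemma \ref{event}, where all the following estimates hold uniformly. By (C2), $\hat c$ is bounded away from zero and $\|E\|_2=o(\omega)$. Write $H_\perp=H-P_TH$. The first inequality in \eqref{sub} and the subgradient inequality at $\hat cB_0$ give
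\begin{equation}\label{lower}
\langle\hat Z,H\rangle\ge\langle UV^\top,H\rangle+\|H_\perp\|_*.
\end{equation}
Pair the second equation in \eqref{error} with $H$, and use $\|P_TH\|_*\le\sqrt{2r}\|H\|_F$. For large $n$,
\[
\lambda_l\|H\|_F^2+\tfrac12\omega\|H_\perp\|_*\le2\sqrt r\,\omega\|H\|_F.
\]
Hence $\|H\|_*=O(\omega)$, and in particular $\rank(\hat B)\ge r$.

Since $\langle\hat Z,\hat B\rangle=\|\hat B\|_*$, we have $\hat c(\|B_0\|_*-\langle\hat Z,B_0\rangle)\le2\|H\|_*\to0$. So $u_j^\top\hat Zv_j\to1$ for each of the $r$ singular pairs of $B_0$. As $\|\hat Z\|_2\le1$, both $\|\hat ZV-U\|_F$ and $\|\hat Z^\top U-V\|_F$ tend to zero. By \eqref{proj}, $\|P_T\hat Z-UV^\top\|_F\to0$. Together with \eqref{lower}, this gives $\langle\hat Z,H_\perp\rangle\ge\|H_\perp\|_*-o(\omega)$.

Let $J=H/\omega+\Omega Z_0$. By \eqref{cert}, $\Omega Z_0\in T$ has Frobenius norm at most $\sqrt r/\lambda_l$. Thus $\|J\|_*$ and $\|\Lambda\|_2$ are bounded, and $J-P_TJ=H_\perp/\omega$. By \eqref{error},
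\begin{equation}\label{J}
\Sigma J=Z_0-\hat Z+E/\omega.
\end{equation}
Pairing with $J$, we obtain
\begin{equation}\label{key}
\lambda_l\|J\|_F^2\le\langle H_\perp,Z_0-\hat Z\rangle/\omega+o(1)\le(\|\Lambda\|_2-1)\|H_\perp\|_*/\omega+o(1).
\end{equation}

If $\limsup\|\Lambda\|_2<1$, then \eqref{key} and \eqref{J} give $\|\hat Z-Z_0\|_2\to0$. So $\sigma_{r+1}(\hat Z)=\|\Lambda\|_2+o(1)<1$ for large $n$. The matrix $\hat Z$ has at least $\rank(\hat B)$ singular values equal to one, and therefore $\rank(\hat B)=r$.

Now let $\liminf\|\Lambda\|_2>1$, and suppose that $\rank(\hat B)=r$ at some point of the event for infinitely many $n$. Partition $H$ according to the bases $(U,U_\perp)$ and $(V,V_\perp)$. The leading $r\times r$ block of $\hat B$ has a bounded inverse, and its Schur complement vanishes. Hence
\[
H_{22}=H_{21}(\hat c\,U^\top B_0V+H_{11})^{-1}H_{12},
\]
so $\|H_\perp\|_*=O(\omega^2)$. Along this subsequence, \eqref{key} and \eqref{J} again give $\|\hat Z-Z_0\|_2\to0$. This is impossible, because $\|\hat Z\|_2\le1$ and $\|Z_0\|_2\ge\|\Lambda\|_2$. Thus $\rank(\hat B)>r$ on the event for all large $n$.
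\end{proof}

\end{document}
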